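# The Worst-Case Price of a Percentile Schedule in Linear Max-Margin Self-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Percentile filtering rejects the least confident fraction $r_k$ of the data in round $k$ of self-training. Heidarizadeh, Awad, Cai and Atia (2026) charge $\sum_k r_k$ for these rejections, which is of order $c\log K$ for their schedule $r_k=c/k$. We determine how much of this charge is real for binary linear max-margin self-training, with inputs in the unit ball and iterates of norm at most $B$.

Cut the schedule into its maximal nondecreasing runs, and let $\Phi_B(r)$ be the sum over runs of $\max\{\sum_k a_kr_k:\ 0\le a_k\le1,\ \sum_k a_k^2\le B^2\}$. Suppose there is no shift, training is on the population, and the source classifier is perfect. For every schedule with rates in $(0,1/4]$ and every $B$ above a constant multiple of $\log(2K)$, the worst-case final error over all dimensions and distributions is $\min\{1,\Phi_B(r)\}$, up to absolute constants.

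The price therefore depends on the order of the rates. In this regime the schedule $c/k$ attains the full $c\log K$, while the same rates in reverse order cost $c\log\min\{K,B\}$. The upper bound extends to fresh samples and small $W_\infty$ steps. Under the same norm bound and with polynomial batch sizes, it gives a schedule within a factor four of $c/k$ whose error bound depends on the path length and not on $K$.

## 1 INTRODUCTION

Gradual domain adaptation (GDA) carries a classifier along a sequence of unlabeled domains by repeated self-training. A common precaution is to train only on confident pseudo-labels and to relax the filter over time. Heidarizadeh et al. (2026) bound the excess risk of this procedure by a sum over rounds. Each round contributes its rejection rate and its pseudo-label error, together with shift, sampling and regularization terms. Under the schedule $r_k=c/k$, the rejection rates sum to $O(c\log K)$.

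One round can corrupt the points it rejects. It is less clear that $K$ rounds can each corrupt a new set of points while the data stay fixed and every iterate keeps a large margin. If they cannot, the sum comes from the analysis alone. If they can, one would like to know which schedules allow it.

We answer this for linear max-margin training. While the rejection rate does not fall, the squared norm of the classifier acts as a budget, and each update uses up at least its squared length. A run of nondecreasing rates therefore pays roughly an $\ell_2$ norm of those rates. One decrease in the rate, however small, can restore the budget, so the costs of different runs add. A strictly decreasing schedule restores the budget in every round.

**Contributions.** All results concern binary linear classifiers whose iterates have norm at most $B$.

- **Error bound.** Theorem 1 replaces the sum of rejection rates by a sum over runs. It allows fresh batches and small $W_\infty$ steps, and it has no pseudo-label error term.
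- **Matching examples for every schedule.** For rates in $(0,1/4]$ and $B\ge C_0\log(2K)$, Theorem 2 constructs one fixed, separable distribution on which the algorithm attains the no-shift bound up to a constant. This is the main result.
- **Schedule design.** In that regime, the logarithmic coverage term cannot be improved for $c/k$ (Corollary 1). A sawtooth version of $c/k$ removes the dependence on $K$ (Corollary 2).

## 2 RELATED WORK

**Error accumulation in GDA.** Kumar et al. (2020) prove an exponential bound for unfiltered self-training under shift, with an example of exponential growth. Without shift, they bound the ramp loss by $K+1$ times its initial value. Wang et al. (2022) and He et al. (2024) give bounds that are additive over rounds. The closest work is Heidarizadeh et al. (2026), whose additive bound makes the rejection rates explicit. Their coverage term is unchanged when the rates are permuted. We know of no earlier lower bound for it.

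**Pseudo-label filtering.** Decreasing percentile schedules are used in curriculum labeling (Cascante-Bonilla et al., 2021). Oymak and Gulcu (2020) show that rejection can help on Gaussian mixtures. Wu et al. (2026) study the competition between denoising and forgetting in iterated linear self-training. Our question concerns worst-case distributions and the whole schedule.

**Borrowed tools.** That trimming and refitting decreases an objective is the idea behind the concentration step of Rousseeuw and Van Driessen (2006). That many small projections can turn a vector far with little loss of norm is classical; see Kopecká and Paszkiewicz (2017). The norm in Definition 2 is equivalent to the interpolation norm between $\ell_1$ and $\ell_2$ (Holmstedt, 1970), and our blocking argument resembles one of Montgomery-Smith (1990).

Threshold patterns on $n$ points can be realized with norm of order $\log n$, and no less (Kwapień and Pełczyński, 1970; Srinivasan and Yehudayoff, 2023). Lemma 2 reweights the Haar factorization of these patterns, familiar from Xiao et al. (2011), so that it has bounded speed.

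## 3 SETUP AND NOTATION

Inputs lie in the unit ball of $\mathbb R^d$, and labels lie in $\{-1,+1\}$. The domains are $\mu_0,\dots,\mu_K$. We assume there is a process $(X_0,\dots,X_K,Y)$ with $(X_k,Y)\sim\mu_k$ and $\|X_k-X_{k-1}\|\le\Delta_k$ almost surely. This is the class-conditional $W_\infty$ model of Kumar et al. (2020).

The classifier at time $k$ has score $f_k(x)=\langle w_k,x\rangle$ and prediction $y_k(x)=\operatorname{sign}f_k(x)$. Its 0–1 error on $\mu_k$ is $\mathrm{Err}_k$. The source margin error is $\alpha_0:=\mu_0(yf_0(x)<1)$. Throughout, $B\ge1$.

**Definition 1 (Percentile self-training).** Fix a schedule $r=(r_1,\dots,r_K)\in(0,1)^K$. Let $P_k$ be either the input marginal of $\mu_k$ (*population training*) or the empirical law of $M$ fresh inputs from it (*batch training*). Round $k$ sets
$$\theta_k=\max\{\theta:\ P_k(|f_{k-1}|<\theta)\le r_k\}$$
and accepts the points with $|f_{k-1}(x)|\ge\theta_k$. It returns
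$$w_k=\arg\min\{\|w\|:\ y_{k-1}(x)\langle w,x\rangle\ge1\text{ for }P_k\text{-almost every accepted }x\}.$$

For batches, $\theta_k$ is the $\lceil(1-r_k)M\rceil$-th largest score, as in Algorithm 2 of Heidarizadeh et al. With two classes, their confidence and margin filters accept the same points. Reusing one unlabeled pool is population training on its empirical law.

We call a trajectory *$B$-bounded* if $w_0,\dots,w_K$ exist and have norm at most $B$. Heidarizadeh et al. assume such a norm bound too, and it can be checked without labels.

**Definition 2 (Runs and schedule cost).** Round $k$ is a *relaxation* if $r_k<r_{k-1}$. Cutting $\{1,\dots,K\}$ just before every relaxation gives the *runs*. For an interval $I$ of rounds, define
$$\|r_I\|_B:=\max\Big\{\sum_{k\in I}a_kr_k:\ 0\le a_k\le1,\ \sum_{k\in I}a_k^2\le B^2\Big\},\qquad \Phi_B(r):=\sum_{\text{runs }I}\|r_I\|_B .$$

The definition gives
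$$\max_{k\in I}r_k\le\|r_I\|_B\le\min\{\|r_I\|_{\ell_1},\,B\|r_I\|_{\ell_2}\},\qquad \|r_I\|_{tB}\le t\|r_I\|_B\quad(t\ge1).\tag{1}$$

**Definition 3 (Price).** The price $\Pi_B(r)$ is the supremum of $\mathrm{Err}_K$ under population training with $\mu_0=\dots=\mu_K=\mu$. Here $w_0$ is the max-margin classifier for the true labels. The supremum ranges over all $d$ and all $\mu$ for which the trajectory is $B$-bounded.

The price isolates the effect of filtering, since there is no shift, sampling error or source error.

## 4 ERROR BOUND VIA RUNS OF THE SCHEDULE

For population training, put $\gamma=\zeta=0$. For batch training, fix $\gamma,\delta\in(0,1)$ and put
$$\zeta=\frac{2B}{\gamma\sqrt M}+\sqrt{\frac{\log(2K/\delta)}{2M}}.$$
Call an interval $I$ of rounds *admissible* if
$$r_k\ge r_{k-1}+2\zeta\ \text{ whenever }k-1,k\in I,\qquad\text{and}\qquad\sum_{k\in I}(B\Delta_k+\gamma)\le\tfrac14 .$$

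**Theorem 1 (Run-wise error bound).** *Let $\mathcal I$ be a partition of $\{1,\dots,K\}$ into admissible intervals. If the trajectory is $B$-bounded, then*
$$\mathrm{Err}_K\le2\alpha_0+11\sum_{I\in\mathcal I}\|(r+\zeta)_I\|_B .$$
*For batch training, this implication holds with probability at least $1-\delta$. In particular, $\Pi_B(r)\le11\,\Phi_B(r)$.*

By (1), $\Phi_B(r)\le\sum_kr_k$, and it can be much smaller when the runs are longer than $B^2$. The proof is in Appendix A.

**Remark 1 (Score-tail decay).** Heidarizadeh et al. control pseudo-label error under percentile schedules through their Assumption 1. It bounds the error on the accepted set by $C_t(1-\rho_k)^\alpha$, where $\rho_k$ is the coverage. This already bounds the error of the previous classifier on $\mu_k$ by $(1-\rho_k)+C_t(1-\rho_k)^\alpha$, with no sum over rounds. We do not impose that assumption. Our lower bound concerns the cost of rejection without it, and does not contradict their results.

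## 5 SHARPNESS AND SCHEDULE DESIGN

### 5.1 A Matching Example for Every Schedule

**Theorem 2 (Lower bound).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $K\ge1$, $r\in(0,1/4]^K$ and $B\ge C_0\log(2K)$. Then there is a finitely supported distribution $\mu$ with balanced classes such that, under population training with $\mu_0=\dots=\mu_K=\mu$:*

1. *the max-margin source classifier has $\alpha_0=0$;*
2. *the trajectory is $B$-bounded;*
3. *$\mathrm{Err}_K\ge c_0\min\{1,\Phi_B(r)\}$.*

*Batch training follows the same trajectory with probability tending to one as the source sample size and $M$ grow. This also holds if every fit minimizes the empirical ramp loss plus $\lambda\|w\|^2$, for any fixed $\lambda>0$ below a constant depending on $\mu$ and $B$.*

The ramp loss is $\ell(z)=\min\{1,\max\{0,1-z\}\}$. The last statement places the example within the regularized training rule of Heidarizadeh et al.

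The construction has three ingredients. The first lets an atom of tiny mass, which we call a *guide*, determine the outcome of a round.

**Lemma 1 (Forcing).** *Suppose $g=w/\|w\|^2$ is an accepted atom with pseudo-label $+1$, and $w$ gives every accepted point margin at least $1$ for its pseudo-label. Then the round returns $w$. If the training weight of $g$ is at least $2\lambda\|w\|^2>0$, then $w$ is also the unique minimizer of the ramp loss plus $\lambda\|\cdot\|^2$.*

The second ingredient is a short curve that flips points one at a time. Write $F_t(i)=\min\{1,\max\{0,t-i+1\}\}$.

**Lemma 2 (Sweeping).** *For $n=2^{q-1}$, there are points $x_1,\dots,x_n$ in a Euclidean unit ball and a $24$-Lipschitz curve $u$ on $[0,n]$ such that*
$$\|u(t)\|\le14q,\qquad\langle u(t),x_i\rangle=4-6F_t(i).$$

All guides are present in all rounds, so the filter must hide the ones that are not due. The third ingredient arranges this along any path with small squared increments.

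**Lemma 3 (Lifting).** *Let $u_0,\dots,u_m$ have norm at most $R$ and satisfy $\sum_k\|u_k-u_{k-1}\|^2<R^2/2$. Let $S\ge R$. There are vectors $z_k$ with $\|z_k\|\le3R$, numbers $s_k\in[S,S+2R]$, and $\eta>0$ such that $v_k=(u_k,z_k,s_k)$ satisfy*
$$\langle v_k-v_{k+1},v_{k+1}\rangle=\eta,\qquad\langle v_k-v_j,v_j\rangle\le0\quad(j\ne k+1).$$

Thus $v_k$ gives the guide of $v_{k+1}$ a score above $1$, and gives every other guide a score of at most $1$. A threshold just above $1$ selects the next guide alone.

At a relaxation, we place near the boundary an atom whose mass lies between the old and new rates. The filter must now accept it, so the threshold falls and the norm can grow again. Appendix B proves the lemmas, and Appendix C assembles them.

### 5.2 Comparing Schedules

**Corollary 1 (Price of a schedule).** *For $r\in(0,1/4]^K$ and $B\ge C_0\log(2K)$,*
$$\Pi_B(r)\asymp\min\{1,\Phi_B(r)\},$$
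*with absolute constants. For $0<c\le1/4$, the cost $\Phi_B(r)$ has the following orders.*

| Schedule | $\sum_kr_k$ | $\Phi_B(r)$ |
|---|---|---|
| $c/k$ | $c\log(2K)$ | $c\log(2K)$ |
| $c/(K+1-k)$ | $c\log(2K)$ | $c\log(2\min\{K,B\})$ |
| constant $c$ | $cK$ | $c\min\{K,B\sqrt K\}$ |
| strictly decreasing, within $[c/2,c]$ | $cK$ | $cK$ |

When $B\asymp\log K$, the first two rows are $c\log K$ and $c\log\log K$. The last two rows show that rejecting fewer points in every round can raise the price by a factor of order $\sqrt K/B$, provided $cK\le1$.

### 5.3 A Sawtooth Schedule

Theorem 1 suggests relaxing the filter rarely and tightening it slightly between relaxations.

**Corollary 2 (Gradual shift and fresh batches).** *Let $0<c<1$ and*
$$r_k=\frac{ck}{4^{j+1}},\qquad j=\lfloor\log_2k\rfloor,$$
*so that $c/(4k)\le r_k<c/k$. Suppose $\Delta_k\le1/(8B)$ for all $k$, and put $L=\sum_k\Delta_k$. Take $\gamma=1/(8K)$ and $M$ large enough that $\zeta\le c/(8K^2)$. With probability at least $1-\delta$, if the trajectory is $B$-bounded, then*
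$$\mathrm{Err}_K\le2\alpha_0+11c\,\big(5+\log_2\big(B^2(1+16BL)\big)\big).$$

This schedule rejects no more than $c/k$ in any round, and its bound does not involve $K$. The required batch size is polynomial in $B$, $K$, $1/c$ and $\log(1/\delta)$.

## 6 CONCLUSION

For bounded linear max-margin self-training without shift, with $B\ge C_0\log(2K)$, we determined the worst-case cost of every percentile schedule with rates in $(0,1/4]$, up to constants. The additive coverage term has the right order for strictly decreasing schedules. Schedules with few relaxations can cost much less.

**Limitations and directions.** The examples are high-dimensional, their constants are large, and their regularization must be small relative to the mass of a guide. They do not describe typical data. We prove no lower bound for $B<C_0\log(2K)$, and we do not claim that the dependence on shift or batch size is sharp. With fresh batches, Theorem 1 needs the rates to increase slightly within an interval, so the saving for an exactly constant schedule is proved only for population training. Fixed soft-margin regularization and the confidence filter for three or more classes remain open.

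## References

P. Cascante-Bonilla, F. Tan, Y. Qi, and V. Ordonez. Curriculum labeling: Revisiting pseudo-labeling for semi-supervised learning. *AAAI*, 2021.

Y. He, H. Wang, B. Li, and H. Zhao. Gradual domain adaptation: Theory and algorithms. *JMLR*, 25, 2024.

A. Heidarizadeh, A. Awad, H. Cai, and G. Atia. Confidence-guided self-training for gradual domain adaptation. *AISTATS*, 2026.

T. Holmstedt. Interpolation of quasi-normed spaces. *Mathematica Scandinavica*, 26, 1970.

E. Kopecká and A. Paszkiewicz. Strange products of projections. *Israel Journal of Mathematics*, 219, 2017.

A. Kumar, T. Ma, and P. Liang. Understanding self-training for gradual domain adaptation. *ICML*, 2020.

S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.

M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*. MIT Press, 2nd edition, 2018.

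S. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the AMS*, 109, 1990.

S. Oymak and T. C. Gulcu. Statistical and algorithmic insights for semi-supervised learning with self-training. arXiv:2006.11006, 2020.

P. Rousseeuw and K. Van Driessen. Computing LTS regression for large data sets. *Data Mining and Knowledge Discovery*, 12, 2006.

S. Srinivasan and A. Yehudayoff. The discrepancy of greater-than. arXiv:2309.08703, 2023.

H. Wang, B. Li, and H. Zhao. Understanding gradual domain adaptation: Improved analysis, optimal path and beyond. *ICML*, 2022.

M. Wu, A. Y. Yang, and Q. Sun. Why self-training helps and hurts: Denoising vs. signal forgetting. arXiv:2602.14029, 2026.

X. Xiao, G. Wang, and J. Gehrke. Differential privacy via wavelet transforms. *IEEE TKDE*, 23, 2011.

# Supplementary Materials

## A Proof of the Error Bound

Write $\beta_k=B\Delta_k+\gamma\le1/4$, $\bar r_k=r_k+\zeta$ for $k\ge1$, and $\bar r_0=\alpha_0$.

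**Sampling.** We use two inequalities in each round:
$$\mu_k\big(y_{k-1}\langle w,x\rangle<1-\gamma\big)\le P_k\big(y_{k-1}\langle w,x\rangle<1\big)+\zeta\quad\text{for all }\|w\|\le B,\tag{2}$$
$$P_k(|f_{k-1}|<1-\beta_k)\le\mu_k(|f_{k-1}|<1-\beta_k)+\zeta.\tag{3}$$
They are trivial for population training.

For batches, condition on the past. For a class of $[0,1]$-valued functions with Rademacher complexity $\mathfrak R$, every expectation exceeds its empirical mean by at most $2\mathfrak R+\sqrt{\log(1/\delta')/(2M)}$, with probability at least $1-\delta'$ (Mohri et al., 2018, Theorem 3.3). Apply this to the ramp that falls from $1$ to $0$ as the margin goes from $1-\gamma$ to $1$. Contraction gives $\mathfrak R\le B/(\gamma\sqrt M)$, which proves (2). Hoeffding's inequality gives (3). With $\delta'=\delta/(2K)$, both hold in all rounds with probability at least $1-\delta$.

Fix such an outcome and a $B$-bounded trajectory. Let $(X_0,\dots,X_K,Y)$ be independent of the training data. Define
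$$D_0=\{Yf_0(X_0)<1\},\qquad D_k=\{y_{k-1}(X_k)f_k(X_k)<1-\gamma\}.$$
Only rejected training points can violate the margin constraint, so (2) gives $\Pr(D_k)\le\bar r_k$.

**Error in terms of movement.** Let $Z_k=Yf_k(X_k)$ and $\chi(z)=\min\{1,\max\{0,2z\}\}$.

Outside $D_{k-1}\cup D_k$ we have $|Z_{k-1}|\ge3/4$. Since $B\Delta_k\le1/4$, it follows that $y_{k-1}(X_k)=y_{k-1}(X_{k-1})$. Then $Z_k$ has the sign of $Z_{k-1}$ and $|Z_k|\ge3/4$, so $\chi(Z_k)=\chi(Z_{k-1})$. At every point,
$$|\chi(Z_k)-\chi(Z_{k-1})|\le a_k:=\min\{1,\ 2\|w_k-w_{k-1}\|+2B\Delta_k\}.$$
Telescoping gives
$$\mathrm{Err}_K\le\mathbb E[1-\chi(Z_K)]\le\alpha_0+\sum_{k=1}^Ka_k(\bar r_{k-1}+\bar r_k).\tag{4}$$

**Movement within an admissible interval.** Let $k-1,k\in I$. Outside $D_{k-1}$ we have $|f_{k-1}(X_k)|\ge1-\beta_k$. By (3),
$$P_k(|f_{k-1}|<1-\beta_k)\le r_{k-1}+2\zeta\le r_k .$$
Hence $\theta_k\ge1-\beta_k$, and $\tilde w_k:=w_{k-1}/(1-\beta_k)$ is feasible in round $k$. Since $w_k$ is the projection of the origin onto the convex feasible set,
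$$\|\tilde w_k-w_k\|^2\le\|\tilde w_k\|^2-\|w_k\|^2\le\|w_{k-1}\|^2-\|w_k\|^2+4B^2\beta_k .$$
These terms sum to at most $2B^2$ over the interval.

Also $\|\tilde w_k-w_{k-1}\|\le\frac43B\beta_k$, so $a_k\le2\|\tilde w_k-w_k\|+5B\beta_k$. The first round of $I$ has $a_k\le1$. Therefore
$$\sum_{k\in I}a_k^2\le1+(2\sqrt2+5/4)^2B^2\le25B^2,$$
and (1) gives $\sum_{k\in I}a_k\bar r_k\le5\|\bar r_I\|_B$.

In (4), use $\bar r_{k-1}\le\bar r_k$ within each interval. In the first round of an interval, $\bar r_{k-1}$ is either $\alpha_0$ or at most $\|\bar r_{I'}\|_B$, where $I'$ is the preceding interval. The total is at most $2\alpha_0+11\sum_I\|\bar r_I\|_B$.

Under population training without shift, the runs are admissible. This gives the bound on $\Pi_B$. ∎

## B Proofs of the Construction Lemmas

**Proof of Lemma 1.** Let $w'$ be any vector and put $t=\langle w',g\rangle$. Then $\|w'\|\ge|t|\,\|w\|$. If $t\ge1$, this gives $\|w'\|>\|w\|$ unless $w'=w$, which proves the first claim.

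For the second claim, let $\pi$ be the weight of $g$ and let $\Lambda=\lambda\|w\|^2$. The objective equals $\Lambda$ at $w$, and is at least $\pi\ell(t)+\Lambda t^2$ at $w'$. For $t<0$, this is at least $\pi>\Lambda$. For $0\le t<1$, it exceeds $\Lambda$ by $(1-t)(\pi-\Lambda(1+t))>0$. For $t\ge1$, the first claim applies. ∎

**Proof of Lemma 2.** For a dyadic block $Q\subseteq\{1,\dots,n\}$, let $A_Q(t)$ be the average of $F_t$ over $Q$. Put $c_Q=A_Q-A_{\mathrm{parent}(Q)}$, with $c_Q=A_Q$ at the root. Then $\sum_{Q\ni i}c_Q(t)=F_t(i)$.

Below the root, $c_Q$ is half the difference between the averages on $Q$ and on its sibling. It vanishes unless $F_t$ is nonconstant on the parent, which happens for at most one parent per level. Thus, for each $0\le l<q$ and almost every $t$,
$$\sum_{|Q|=2^l}c_Q(t)^2\le1,\qquad\sum_{|Q|=2^l}c_Q'(t)^2\le4^{-l}.$$

For $|Q|=2^l$, set $\omega_Q^2=2^{-l-2}+1/(2q)$. With orthonormal vectors $e_Q$, define
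$$\varphi_i=\sum_{Q\ni i}\omega_Qe_Q,\qquad\psi(t)=\sum_Q\frac{c_Q(t)}{\omega_Q}e_Q .$$
Then $\|\varphi_i\|\le1$ and $\langle\psi(t),\varphi_i\rangle=F_t(i)$. Moreover,
$$\|\psi\|^2\le2q^2,\qquad\|\psi'\|^2\le\sum_l4^{-l}2^{l+2}\le8 .$$
Take $x_i=(\varphi_i,1)/\sqrt2$ and $u(t)=\sqrt2\,(-6\psi(t),4)$. ∎

**Proof of Lemma 3.** Put $\hat u_k=(u_k,\sqrt{2R^2-\|u_k\|^2})$. These vectors have equal norms. The last coordinate is a $1$-Lipschitz function of $u_k$, so we can choose numbers $\lambda_k>0$ with
$$\|\hat u_k-\hat u_{k-1}\|\le2R\lambda_k,\qquad\sum_k\lambda_k^2\le\tfrac14 .$$
Let $T_k=\sum_{i\le k}\lambda_i$. The Gaussian kernel is positive semidefinite, so there are vectors $h_k$ with
$$\langle h_k,h_j\rangle=4R^2e^{-(T_k-T_j)^2}.$$
The vectors $b_k=(\hat u_k,h_k)$ have equal norms, and $\sum_k\|b_k-b_{k-1}\|^2\le3R^2$. We claim that
$$\|b_j-b_k\|^2>\sum_{i=k+1}^j\|b_i-b_{i-1}\|^2\qquad(j\ge k+2).\tag{5}$$

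With indices ranging over $k+1,\dots,j$, put
$$x=\sum_i\lambda_i^2\le\tfrac14,\qquad p=2\sum_{i<i'}\lambda_i\lambda_{i'},\qquad\nu=\min\{x,p\}>0 .$$
In the $\hat u$ coordinates, the right side of (5) exceeds the left by at most $4R^2x$. Expanding the square shows that it also exceeds it by at most $4R^2p$. The deficit in these coordinates is therefore at most $4R^2\nu$.

In the $h$ coordinates, the left side minus the right side equals $8R^2$ times
$$e^{-x}(1-e^{-p})-\Big[\sum_i(1-e^{-\lambda_i^2})-(1-e^{-x})\Big].$$
The first term is at least $\frac34\cdot\frac78\nu$. By Bonferroni's inequality, the bracket is at most
$$\sum_{i<i'}\lambda_i^2\lambda_{i'}^2\le\min\{xp/4,\ x^2/2\}\le\nu/8 .$$
The surplus is thus at least $8R^2\cdot\frac{17}{32}\nu>4R^2\nu$, which proves (5).

Let $d_k=\frac12\|b_k-b_{k-1}\|^2+\eta$, where $\eta>0$ is small enough that $\sum_kd_k\le2R^2$. Define $s_m=S$ and $s_{k-1}=s_k+d_k/s_k$. The sequence $s_k$ is decreasing and lies in $[S,S+2R]$. For $v_k=(b_k,s_k)$,
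$$\langle v_k-v_j,v_j\rangle=(s_k-s_j)s_j-\tfrac12\|b_k-b_j\|^2 .$$
This is nonpositive for $j\le k$, and equals $\eta$ for $j=k+1$. For $j\ge k+2$, we have $(s_k-s_j)s_j\le\sum_{i=k+1}^jd_i$. By (5), the expression is then negative once $\eta$ is small enough.

Finally, let $z_k$ consist of the last coordinate of $\hat u_k$ together with $h_k$. Its squared norm is at most $6R^2$. ∎

## C Proof of the Lower Bound

We specify a law on finitely many atoms $z$ and let $X=Yz$, where $Y$ is an independent uniform sign. The classifiers are homogeneous, so we may treat every atom as having true label $+1$.

The threshold in round $k$ equals $\theta$ whenever
$$P_k(|f_{k-1}|<\theta)<r_k<P_k(|f_{k-1}|\le\theta).\tag{6}$$
Write $r^*=\max_kr_k$.

### C.1 One rejection

We first obtain error at least $r^*/2$. Let $k$ be the first round with $r_k=r^*$. Choose $p\in[r^*/2,r^*)$ larger than every earlier rate. In $\mathbb R^2$, take the atoms
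$$x=(1,0),\qquad g=(1,4)/17,\qquad a=(-1/2,1/2),$$
with masses $p$, $\xi$ and $1-p-\xi$. Here $0<\xi<\min\{r^*-p,\min_jr_j\}$.

By Lemma 1, the source classifier is $(1,4)$, with scores $1,1,3/2$. Before round $k$, the threshold is $1$ and nothing changes. Round $k$ accepts only $a$ and returns $(-1,1)$, with scores $-1,3/17,1$. Every later round has threshold $1$ and returns $(-1,1)$ again. The final error is $p$.

### C.2 Parameters and windows

Let $\epsilon>0$ be a small absolute constant. All constants in $O(\epsilon)$ below are absolute. Put
$$S=\epsilon B/2000,\qquad R=\epsilon S,\qquad B'=R/50,\qquad q=\lceil\log_2K\rceil+1 .$$
Choose $C_0$, depending only on $\epsilon$, so that $R\ge100q$.

Delete rounds 1 and 2, and number the runs of the remaining schedule consecutively. By (1), one residue class of these runs modulo four satisfies
$$\sum_{I\text{ selected}}\|r_I\|_{B'}\ge\frac{B'}{4B}\big(\Phi_B(r)-2r^*\big).\tag{7}$$

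Consider a selected run $I$ with last round $b$, and let $(a_k)$ attain $\|r_I\|_{B'}$. We assign it windows of consecutive rounds, each with a mass.

- **Ordinary windows.** Go backward through $I$, starting at round $b-2$. Close a window $W$ whenever its weights $a_k$ sum to at least $2$, and discard the final remainder. Give $W$ the mass $\frac12\min_{k\in W}r_k$.
- **Closing window.** If $b<K$, add the window $\{b-1,b\}$ with mass $(r_b+r_{b+1})/2$. This mass lies strictly between $r_{b+1}$ and $r_b$.

An ordinary window has at least two rounds and total weight in $[2,3)$. Cauchy–Schwarz gives $\sum_{k\in W}a_k^2\ge4/|W|$. Hence, within $I$,
$$\sum_{W\text{ ordinary}}1/|W|\le B'^2/4.\tag{8}$$
The rates are nondecreasing on $I$. So each window after the first in the backward order, and also the remainder, has rates at most the minimum rate of the preceding window. It follows that
$$\|r_I\|_{B'}\le5r_b+3\sum_{W\text{ ordinary}}\min_{k\in W}r_k .$$
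The right side is at most ten times the mass assigned to $I$, plus $5r^*$ if $b=K$. By (7), the total assigned mass is at least
$$\frac{B'}{40B}\Phi_B(r)-r^*.\tag{9}$$

List the windows in time order, and keep the longest initial segment whose total mass is at most $1/2$. If any window is dropped, the retained mass exceeds $1/4$. Call the retained windows $W_1,\dots,W_n$ and their masses $p_1,\dots,p_n$.

We will construct a trajectory with final error at least $\sum_ip_i$. The ratio $B'/B$ is an absolute constant. So (9) and Section C.1 together give part 3 of the theorem, by using whichever example has the larger error.

### C.3 The intended trajectory

**Stages.** Let $b_1<b_2<\cdots$ be the last rounds of the retained closing windows. Stage 1 consists of times $1,\dots,b_1$. Time $b_\sigma+1$ is *reset* $\sigma$. Stage $\sigma+1$ runs from time $b_\sigma+2$ to time $b_{\sigma+1}$. The sequence stops at time $K$, and if there are no closing windows, stage 1 lasts until then. The first time of a stage is its *entry*.

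Three unselected runs separate consecutive selected runs. Thus the next window after $b_\sigma$ starts no earlier than round $b_\sigma+3$. The first window starts no earlier than round 2. Every window therefore lies in a stage, after its entry, and each stage contains windows from at most one selected run.

**Clock.** Define a nondecreasing sequence $t_k$ with $t_0=0$.

- In an ordinary window $W_i$, it moves from $i-1$ to $i-\frac12$ in $\lfloor|W_i|/2\rfloor$ equal steps, and then to $i$ in $\lceil|W_i|/2\rceil$ equal steps.
- For a closing window $W_i=\{b-1,b\}$, put $t_{b-1}=i-\frac12$, $t_b=i-\frac{133}{400}$ and $t_{b+1}=i$.
- In all other rounds, it stays fixed.

Take $u$ and $x_1,\dots,x_n$ from Lemma 2. The score $\langle u(t),x_i\rangle$ equals $4$ for $t\le i-1$, equals $1$ at $t=i-\frac12$, and equals $-2$ for $t\ge i$. At the end of a closing window it equals $-1/200$.

An ordinary window contributes at most $2/|W|$ to $\sum_k(t_k-t_{k-1})^2$, and a closing window contributes at most $1/2$. By (8), within one stage,
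$$\sum_k\|u(t_k)-u(t_{k-1})\|^2\le288\,(B'^2+1)<R^2/2 .$$
Also $\|u(t_k)\|\le14q\le R$. Apply Lemma 3 to each stage to obtain $z_k$ and $s_k$, and let $\eta$ be the smallest of the resulting constants. Fix $\tau\in(1,2]$ such that $\tau\le1+\eta/(2S^2)$ and no score $\langle u(t_k),x_i\rangle$ lies in $(1,\tau)$.

**Classifiers.** Place the $z_k$ in a space orthogonal to that of Lemma 2. Add further orthonormal vectors $e_*$, $e_0$, and $e_\sigma,e'_\sigma$ for $\sigma\ge1$. For a time $k$ in stage $\sigma$, let
$$v_k=u(t_k)+z_k+s_ke_\sigma+\tau e_*+Re_0 .$$
Define
$$w_k=\begin{cases}
500\,u(0)+2000\,e_*+(1000S/\epsilon)\,e_0+8000S\,e'_1,&k=0,\\
2v_k+2Se'_\sigma,&k\text{ the entry of stage }\sigma,\\
v_k,&k\text{ a later time in stage }\sigma,\\
3u(t_k)+\tfrac{11}2e_*+Re_0+5Se_\sigma+24Se'_{\sigma+1},&k\text{ reset }\sigma .
\end{cases}$$
Up to errors of norm $O(\epsilon)$, the vectors $w_k/S$ in the last three cases are
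$$2e_\sigma+2e'_\sigma,\qquad e_\sigma,\qquad5e_\sigma+24e'_{\sigma+1}.\tag{10}$$
Also $\|w_0\|=(1+O(\epsilon))B/2$. For small $\epsilon$, all the $w_k$ have norm between $1$ and $B$, and $\|v_k\|^2\le2S^2$.

**Distribution.** The atoms are:

- the points $x_i$, with masses $p_i$;
- the guides $g_k=w_k/\|w_k\|^2$ for $0\le k\le K$, with equal masses summing to $\xi$;
- the *anchor* $e_*$, with the remaining mass.

Choose $\xi>0$ smaller than every $r_k/2$ and every $(r_{b_\sigma}-r_{b_\sigma+1})/2$. The anchor then has mass greater than $1/4\ge r^*$. All atoms lie in the unit ball.

By (10), the scores of the guides are as follows, up to $O(\epsilon)$. "Stage" refers to the times after the entry. Every unlisted guide, including $g_0$, has score $O(\epsilon)$.

| Classifier | Scores of guides |
|---|---|
| stage $\sigma$ | stage $\sigma$: $1$; entry $\sigma$: $1/4$; reset $\sigma$: $5/601$ |
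| entry $\sigma$ | stage $\sigma$: $2$; entry $\sigma$: $1$; reset $\sigma-1$: $48/601$; reset $\sigma$: $10/601$ |
| reset $\sigma$ | stage $\sigma$: $5$; entry $\sigma$: $5/4$; reset $\sigma$: $1$; entry $\sigma+1$: $6$ |

Under $w_0$, again up to $O(\epsilon)$, stage guides score $1000$ and reset guides score $1000/601$. The guide $g_1$ scores $2250$, and the other entry guides score $250$. In every case, $\langle w_k,g_k\rangle=1$ exactly.

### C.4 The algorithm follows the trajectory

In each round we identify the threshold through (6) and check the hypotheses of Lemma 1 with $g=g_k$.

**Source.** Under $w_0$, the anchor and all $x_i$ score $2000$, and all guides score at least $1$. By Lemma 1, $w_0$ is the max-margin classifier for the true labels, and $\alpha_0=0$.

**Round 1.** Only guides score below $2000$, and the anchor scores exactly $2000$. So this is the threshold, and the only accepted guide is $g_1$. Under $w_1$, the points $x_i$ score $8$ and the anchor scores $2\tau$. The round returns $w_1$.

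**Rounds within a stage.** Suppose $k-1$ and $k$ lie in the same stage. Put $\kappa=2$ if $k-1$ is the entry, and $\kappa=1$ otherwise. On the points $x_i$, the anchor, and this stage's non-entry guides, $f_{k-1}$ equals $\kappa\langle v_{k-1},\cdot\rangle$.

The terms $\tau e_*+Re_0$ are constant within the stage, so they do not affect the conclusions of Lemma 3. That lemma gives $f_{k-1}(g_k)\ge\kappa\tau$. It gives a score of at most $\kappa$ to the stage's other non-entry guides, and these scores are positive by the table. The table also shows that all remaining guides have absolute score below $\kappa\tau$.

A point $x_i$ has absolute score below $\kappa\tau$ only if $t_{k-1}\in[i-\frac12,i)$. This holds for at most one $i$. In that case $k\in W_i$, and $k$ is the second round of $W_i$ if the window is a closing one. Hence $p_i+\xi<r_k$. The anchor scores exactly $\kappa\tau$, so (6) gives $\theta_k=\kappa\tau$.

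It remains to check the margins of the accepted atoms under $w_k$.

- An accepted $x_i$ with positive score has $t_{k-1}<i-\frac12$. The clock visits $i-\frac12$, so $t_k\le i-\frac12$ and $f_k(x_i)\ge1$.
- An accepted $x_i$ with negative score has $f_k(x_i)\le-\tau$, because its score under $u(t)$ is nonincreasing.
- The anchor has margin $\tau$, and $g_k$ has margin $1$.

The round returns $w_k$.

**The relaxation, $k=b_\sigma+1$.** The point of the closing window scores $-1/200$, and its mass exceeds $r_k$. Only guides have smaller absolute score. Hence $\theta_k=1/200$.

Since $1/200<5/601$, the accepted guides are those of stage $\sigma$, entry $\sigma$ and reset $\sigma$, all with pseudo-label $+1$. Under $w_k$, they score $5+O(\epsilon)$, $5/4+O(\epsilon)$ and $1$, respectively. Every $x_i$ keeps its sign and scores $12$ or $-6$. The anchor scores $11/2$. The round returns $w_k$.

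**The next entry, $k=b_\sigma+2$.** The anchor sets the threshold at $11/2$. All $x_i$ are accepted. By the last row of the table, $g_k$ is the only accepted guide. Under $w_k$, every $x_i$ keeps its sign and scores $8$ or $-4$, and the anchor scores $2\tau$. The round returns $w_k$.

At time $K$ we have $t_K=n$, so every $x_i$ is misclassified. Thus $\mathrm{Err}_K\ge\sum_ip_i$, which proves parts 1–3.

**Finite samples and regularization.** Both constructions use finitely many strict inequalities of the form (6). By the law of large numbers, with probability tending to one, these inequalities hold for all batches. With probability tending to one, every atom also has at least half its population frequency in every batch and in the source sample. On these events, Lemma 1 gives the same trajectory. Its ramp-loss statement applies whenever $\lambda$ is at most the smallest atom mass divided by $4B^2$. ∎

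## D Proofs for Sections 5.2 and 5.3

**Proof of Corollary 1.** The first claim follows from Theorems 1 and 2.

A strictly decreasing schedule has only runs of length one, so $\Phi_B(r)=\sum_kr_k$. A constant schedule is a single run, and equal weights are optimal, which gives $c\min\{K,B\sqrt K\}$.

The schedule $c/(K+1-k)$ is also a single run. Let $m=\min\{K,\lfloor B^2\rfloor\}$. Unit weights on the $m$ largest rates give $c\sum_{j\le m}1/j$, and no weights obtain more from those rates. If any rates remain, Cauchy–Schwarz bounds their contribution by
$$cB\Big(\sum_{j>m}j^{-2}\Big)^{1/2}\le\frac{cB}{\sqrt m}\le2c .$$
Hence $\Phi_B(r)\asymp c\log(2m)\asymp c\log(2\min\{K,B\})$. ∎

**Proof of Corollary 2.** Within the epoch $2^j\le k<2^{j+1}$, successive rates increase by $c/4^{j+1}\ge c/(4K^2)\ge2\zeta$. Also $r_k+\zeta\le2r_k\le c2^{-j}$.

Cut each epoch greedily into intervals of total shift at most $1/(8B)$. Any two consecutive intervals in an epoch have total shift above $1/(8B)$, so an epoch has at most $N:=1+16BL$ intervals. They are admissible because $K\gamma=1/8$.

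By (1) and Cauchy–Schwarz, epoch $j$ contributes at most
$$c2^{-j}\min\{2^j,\ B\sqrt{N2^j}\}=c\min\{1,\ B\sqrt N\,2^{-j/2}\}$$
to the sum in Theorem 1. Summing over $j\ge0$ gives at most $c\,(5+\log_2(B^2N))$, and Theorem 1 completes the proof. ∎
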